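# A Superpolynomial Separation Between Convex Approximation and Branch-and-Cut for Two-Stage Mixed-Integer Recourse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted LP-relaxation of Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [*SIAM J. Optim.*, 26 (2016), pp. 426–447] closes the integrality gap of a mixed-integer recourse model, up to an error that vanishes with the total variations of the densities. We show that branch-and-cut, applied to a sample average approximation, can be unable to close any fixed part of this gap with a proof of polynomial size. Fix any complete and sufficiently expensive mixed-integer recourse structure. Let there be $n$ continuous first-stage variables and between $n^2$ and $\exp(n^{1/50})$ scenarios. Suppose that the rows of the technology matrices are nearly orthogonal and of length about $\sqrt n$, as they are for random signs, and that the LP-relaxation has an optimal solution well inside the first-stage region. Then, for large $n$, every certificate that improves the LP bound by $n^{-1/50}$ has size greater than $\exp(n^{1/50})$. A certificate may first divide the first-stage region into convex cells, and then use arbitrary integer disjunctions for branching and for cuts of any rank. The same size bound holds with high probability for a model with random right-hand side only and one integer variable per scenario, for which the shifted LP-relaxation is exact. The main tool is a sandwich theorem for polyhedral convex functions in Gaussian space.

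**Key words.** stochastic programming, mixed-integer recourse, convex approximation, branch-and-cut, proof complexity

**AMS subject classifications.** 90C15, 90C11, 03F20

## 1. Introduction

This paper is about lower bounds for the optimal value

$$\eta^*:=\inf\{cx+\mathbb E[v(\omega-Tx)]:x\in X\}\tag{1.1}$$

of a two-stage model with second-stage value function

$$v(s):=\min\{q_Iy+q_Cw:\ W_Iy+W_Cw=s,\ y\in\mathbb Z_+^{n_2},\ w\in\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m.\tag{1.2}$$

Here $X\subset\mathbb R^n$ is a polytope of continuous first-stage decisions, and the random vector $\omega$ has density $f$. The technology matrix $T$ is deterministic or independent of $\omega$. Dropping integrality gives the LP-relaxation, with value function $v_{LP}$ and optimal value $\eta_{LP}$.

Since $v$ is not convex, it is difficult to prove that $\eta^*$ exceeds $\eta_{LP}$ by a given amount. One approach is convex approximation, which originates in simple integer recourse [16]. For general $W=[W_I\ W_C]$ and $q=[q_I\ q_C]$, Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [21] introduce the *shifted LP-relaxation*

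$$\hat v(s):=\max_l\{\lambda^ls+\Gamma_l\}.$$

Here $\lambda^l$ is the dual solution of a basis that is optimal on a cone $\Lambda^l$ of right-hand sides. The Gomory relaxation of this basis exceeds $\lambda^ls$ by a periodic function, and $\Gamma_l\ge0$ is the mean of that function. For $Q(\zeta):=\mathbb E[v(\omega-\zeta)]$ and $\hat Q(\zeta):=\mathbb E[\hat v(\omega-\zeta)]$, they prove [21, Theorem 5.1] that

$$\|Q-\hat Q\|_\infty\le C_{W,q}\,\mathrm{TV}(f),\tag{1.3}$$

where $\mathrm{TV}(f)$ is the sum of the expected total variations of the one-dimensional conditional densities of $f$. Hence the optimal value $\hat\eta$ of the approximating model is within $C_{W,q}\mathrm{TV}(f)$ of $\eta^*$, whatever the value of $n$. See [17, 23] for later developments.

The other approach is to draw $N$ scenarios $(\omega_k,T_k)$ and to apply an exact method to the sample average approximation (SAA)

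$$\eta_N:=\inf\Big\{cx+\frac1N\sum_{k=1}^Nv(\omega_k-T_kx):x\in X\Big\}.\tag{1.4}$$

Such methods include branch-and-cut on the extensive form, dual decomposition [4], and Benders decomposition with Lagrangian cuts [24]. Convex approximations are motivated in [21] by the experience that exact methods scale badly. It is natural to ask whether better cuts or branching rules could remove this disadvantage.

We prove that they cannot, for the class of certificates in Definition 2.2. This class allows arbitrary integer disjunctions and cuts of unbounded rank. Branching on $x$ is also allowed, provided that it precedes branching on the integer variables. For large $n$ we obtain three results.

* Fix any $(W,q)$ satisfying (A1) and (A2) below, and let $n^2\le N\le\exp(n^{1/50})$. Suppose that the rows of $T_1,\dots,T_N$ are nearly orthogonal (Definition 5.1), and that $X$ contains a cube of radius one around an optimal solution of the LP-relaxation of (1.4). Then a certificate that improves the LP bound by $n^{-1/50}$ has size greater than $\exp(n^{1/50})$ (Theorem 5.2).
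* Let $T$ have independent random signs, let $X\subset[-n,n]^n$ contain such a cube around an LP solution of (1.1), and let $n^8\le N\le\exp(n^{1/50})$. With high probability, $\eta_N$ equals $\hat\eta$ up to the error (1.3) and $o(1)$, but certificates of size $\exp(n^{1/50})$ prove no more than $\eta_{LP}+o(1)$ (Theorem 5.3).
* The same separation occurs in an explicit model with $T=I$, independent uniform right-hand sides, a totally unimodular recourse matrix, and a single integer recourse variable. There $\hat\eta=\eta^*=\eta_{LP}+\frac12$ (Theorem 5.6).

In these models, the part of the cost that the constants $\Gamma_l$ account for is thus the part that short certificates cannot establish.

Worst-case hardness results for stochastic programs [14] apply already to continuous recourse, so they do not separate the two approaches. The closest average-case result is positive: Dey, Molinaro, and Xu [9] obtain branch-and-price trees of quasi-polynomial size for random two-stage binary packing programs. In deterministic integer programming, lower bounds for general disjunctions come from two sources. Counting arguments [5, 8] treat branching on polytopes with exponentially many facets, or on extended formulations of them. Interpolation treats Chvátal–Gomory cuts [19], split cuts [6], and general branching [12] for clique–coloring systems, and it extends to random CNF formulas of logarithmic width [11, 12, 15]. To our knowledge, no superpolynomial bound was known for improving on the LP bound of a sampled recourse model.

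Our proof follows the pattern of Razborov's approximation method [20], which was extended to real-valued circuits in [13, 19]. We show that, outside small exceptional sets, every derived cut is implied by a few original constraints, taken from a short list of combinations. A few constraints can be satisfied by moving the first-stage decision, so no contradiction is ever derived. The difficulty is to keep the lists short. For this we replace the sunflower lemma by a sandwich theorem for convex functions.

Section 2 defines certificates and reduces them to sequences of inequalities. Section 3 proves the sandwich theorem, and section 4 uses it to bound the length of such sequences. Section 5 contains the main results, and section 6 is a discussion.

As in [21], $W$ is an integer matrix and the following conditions are in force.

(A1) Problem (1.2) is feasible for every $s\in\mathbb R^m$.

(A2) There is a $\lambda$ with $\lambda W\le q$.

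(A3) $\mathbb E\|\omega\|<\infty$.

Then $v_{LP}$ and $\hat v$ are finite and Lipschitz, and $v-v_{LP}$ is bounded; see [21, Lemma 3.6]. Multipliers are row vectors, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, and $\gamma$ is the standard Gaussian measure on $\mathbb R^n$.

## 2. Branch-and-cut certificates

In section 2.1 we specify what counts as a proof of a lower bound. In section 2.2 we extract from such a proof a sequence of inequalities obeying three simple rules.

### 2.1. Definition and examples

Let $y=(y_1,\dots,y_N)\in\mathbb R^p$, with $p=Nn_2$, and let $w=(w_1,\dots,w_N)$. Define $P(\eta)$ as the set of all $(x,y,w)$ with $x\in X$, $y\ge0$, $w\ge0$, and

$$W_Iy_k+W_Cw_k=\omega_k-T_kx\quad(k=1,\dots,N),\qquad cx+\frac1N\sum_k(q_Iy_k+q_Cw_k)\le\eta.$$

To prove the lower bound $\eta$ is to show that $P(\eta)$ has no point with $y\in\mathbb Z^p$.

**Definition 2.1.** A *disjunction* is a family of convex subsets of $\mathbb R^p$ that covers $\mathbb Z^p$. A *unit cube* is a set $a+\{0,1\}^p$ with $a\in\mathbb Z^p$. The *order* of a disjunction is the least $t$ such that every unit cube is covered by $t$ of its members.

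**Definition 2.2.** A *branch-and-cut tree* for a convex set $P$ is a finite rooted tree of convex sets. Its root is $P$ and its leaves are empty. Every nonleaf node $P'$ is of one of two kinds.

(i) *Branching.* The children are the sets $P'\cap\{y\in D\}$, where $D$ runs over a finite disjunction.

(ii) *Cutting.* The only child is $P'\cap\{g\ge0\}$, where $g$ is affine and is nonnegative on $P'\cap\{y\in D\}$ for every member $D$ of some disjunction.

The *size* of the tree is the number of nodes plus the sum of the orders of the disjunctions used for cutting. A *certificate for $\eta$* consists of convex *cells* $X_1,\dots,X_J$ that cover $X$, together with a tree for each set $P(\eta)\cap\{x\in X_j\}$. Its size is the total size of these trees.

Coefficients are unrestricted, and the effort of finding a cut is not counted. Every $\eta<\eta_N$ has a certificate of size $2^p+2$: use the cut $-1\ge0$ and the disjunction into single points.

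*Example* 2.3. The definition covers the following methods.

(a) Branch-and-cut on the extensive form. Split cuts, including Gomory mixed-integer, mixed-integer rounding, and lift-and-project cuts, have order at most two. An intersection cut from a lattice-free polyhedron with $t$ facets has order at most $t$.

(b) Scenario-wise convexification. Any inequality that is valid when the integer variables of $j$ given scenarios are integral has order at most $2^{jn_2}$. To see this, use the disjunction that fixes these variables in all possible ways. The case $j=1$ includes Benders, strengthened Benders, and Lagrangian cuts [24], once scenario costs are substituted for epigraph variables.

(c) Dual decomposition [4], with branching on $x$ that leaves no part of $X$ uncovered. The cells are the final nodes. The Lagrangian bound on a cell is the average of $N$ cuts of type (b).

If several cells share cuts, then repeating the cuts in each cell at most squares the size.

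*Remark* 2.4. Certificates are preserved by substitution. Consider a second instance with the same integer variables, first-stage set $X'$, and polyhedron $P'(\eta')$. Suppose that an affine map $(x',y,w')\mapsto(x(x'),y,w(x',y,w'))$ sends $P'(\eta')$ into $P(\eta)$, and that $x(X')\subset X$. Taking preimages of all cells and cuts turns a certificate for $\eta$ into a certificate for $\eta'$ of no greater size.

### 2.2. From trees to derivations

Let $C\subset\mathbb R^n$ be a nonempty polytope, let $Y_0\subset\mathbb Z^p$ be finite, and let $r=(r_1,\dots,r_M)$ be an affine function of $(z,y)\in\mathbb R^n\times\mathbb R^p$.

**Definition 2.5.** A *derivation* from $r\ge0$ on $C\times Y_0$ is a finite sequence of functions $g_i$, each of the form $g(z,y)=\beta z-\beta_0(y)$, in which every $g_i$ satisfies one of the following.

(D1) $g_i=r_j$ for some $j$.

(D2) $g_i=\lambda g_k+\lambda'g_{k'}$ for some $k,k'<i$ and $\lambda,\lambda'\ge0$.

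(D3) For every $y\in Y_0$ there is a $k<i$ such that $g_i(\cdot,y)\ge g_k(\cdot,y)$ on $C$.

A *refutation* is a derivation that ends with the constant $-1$.

**Lemma 2.6.** *Suppose that $P(\eta)\cap\{x\in X_1\}$ has a branch-and-cut tree of size at most $S$. Let $\mathbb P$ be a probability measure on a unit cube, and let $Y$ be a subset of this cube. Let $\Phi(z,y)=(x(z),y,w(z,y))$ be affine, with $x(C)\subset X_1$ and*

$$\Phi(z,y)\in P(\eta)\quad\text{whenever }z\in C,\ y\in\operatorname{conv}Y,\ r(z,y)\ge0.\tag{2.1}$$

*Then there is a set $Y_0\subset Y$ with $\mathbb P(Y_0)\ge\mathbb P(Y)/S$ such that $r\ge0$ has a refutation on $C\times Y_0$ of length at most $(M+S+2)^2$.*

*Proof.* Send each $y\in Y$ down the tree, choosing at every branching a member that contains $y$. Some leaf receives a set $Y_0$ with $\mathbb P(Y_0)\ge\mathbb P(Y)/S$. List the cuts on the path to this leaf, composed with $\Phi$. Since the leaf is empty, we may append $-1\ge0$ as a last cut, of order one.

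Start the derivation with $r_1,\dots,r_M$, and add the cuts in turn. For a cut $g$ of order $t$, choose at most $t$ members $D$ of its disjunction that cover $Y_0$ and each meet it. Consider the polytope $C\times\operatorname{conv}(D\cap Y_0)$. On it, the cell constraint and all branching constraints of the path hold, and $y\in D$. By (2.1), the inequalities $r\ge0$ and the earlier cuts therefore imply $g\ge0$ on this polytope.

By LP duality, some nonnegative combination $g_D$ of the $r_j$ and the earlier cuts satisfies $g\ge g_D$ on the whole polytope. (If these inequalities have no solution in the polytope, then some combination is at most $-1$ on it, and a large multiple serves.) Each $g_D$ takes at most $M+S$ steps (D2), after which $g$ follows by (D3). The total length is at most $M+(S+1)(M+S+1)$. ∎

## 3. A sandwich theorem for polyhedral convex functions

In this section we replace a maximum of many affine functions by a maximum of fewer. The new function is larger on a small ball, yet essentially no larger at a typical Gaussian point. The proof adapts the Macbeath regions and cap coverings of convex geometry [2]. A related sparsification of Gaussian suprema is given in [7]. It is a two-sided $L^1$ approximation, with a number of pieces doubly exponential in the inverse accuracy. We need exponentially small errors, and comparing the two functions at different scales makes them attainable.

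We use three standard facts.

(G1) If $E$ is closed, convex, and symmetric, then $e^{-\|a\|^2/2}\gamma(E)\le\gamma(a+E)\le\gamma(E)$. The upper bound is Anderson's inequality [1]. The lower bound follows by averaging the Gaussian density at $a+z$ and $a-z$.

(G2) If $\Xi$ is a real affine function of a log-concave random vector, then $\mathbb P\{|\Xi|>4t\,\mathbb E|\Xi|\}\le e^{-t/2}$ for $t\ge1$. This follows from Markov's inequality and Borell's lemma [3].

(G3) If in addition $\mathbb E\,\Xi=0$, then $\mathbb P\{\Xi\ge\frac1{10}(\operatorname{Var}\Xi)^{1/2}\}>\frac14$. Indeed, $\mathbb P\{\Xi\ge0\}\ge1/e$, and a log-concave density of variance one is bounded by one [18, Lemmas 5.4 and 5.5].

Throughout the section, $H\ge10$ is an integer, $n\le e^H$, and

$$\varphi(z)=\max_{i\in I}\ell_i(z),\qquad \ell_i(z)=c_i+p_iz,\qquad\|p_i\|\le1,\qquad|I|\le\exp(16H^2).\tag{3.1}$$

### 3.1. Neighborhoods and caps

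**Definition 3.1.** For $a\in\mathbb R^n$ and $h>0$, define

$$s_i(a,h):=\varphi(a)-\ell_i(a)+h,\qquad |t|_{a,h}:=\max_{i,k\in I}\frac{|(p_i-p_k)t|}{s_i(a,h)+s_k(a,h)},$$

and $G(a,h):=\gamma\{t:|t|_{a,h}\le3000H^4\}$. Points $a$ and $a'$ are *$h$-close* if $\frac13\le s_i(a',h)/s_i(a,h)\le3$ for all $i$.

**Lemma 3.2.** *If $|z-a|_{a,h}\le\frac14$ and $|z-a'|_{a',h}\le\frac14$ for some $z$, then $a$ and $a'$ are $h$-close.*

*Proof.* Write $s_i=s_i(a,h)$, so that $\min_ks_k=h$. We have

$$s_i(z,h)=h+\max_k\{s_i-s_k+(p_k-p_i)(z-a)\}.$$

The expression in braces lies between $\frac34s_i-\frac54s_k$ and $\frac54s_i-\frac34s_k$. Hence $\frac34s_i-\frac h4\le s_i(z,h)\le\frac54s_i+\frac h4$, and so $\frac12s_i\le s_i(z,h)\le\frac32s_i$. The same holds with $a'$ in place of $a$. ∎

**Lemma 3.3.** *For every $a$ and $h$ there is an affine function $\ell$, with slope in $\operatorname{conv}\{p_i\}$, such that*

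(i) *$\ell(a')\ge\varphi(a')$ whenever $a'$ is $h$-close to $a$, and*

(ii) *$\gamma\{\ell\ge\varphi\}\le e^3\max\{2G(a,h),\exp(-8H^2)\}$.*

*Proof.* Write $s_i=s_i(a,h)$. The functions $V_i:=(\varphi-\ell_i)/s_i$ are convex and nonnegative. Choose a probability vector $\lambda$ that minimizes

$$F:=\int e^{-V}d\gamma,\qquad V:=\sum_i\lambda_iV_i,$$

and put

$$\ell:=\frac{3+\sum_i\lambda_i\ell_i/s_i}{\sum_i\lambda_i/s_i}.$$

Then $\{\ell\ge\varphi\}=\{V\le3\}$. If $a'$ is $h$-close to $a$, then $V_i(a')\le3$ for all $i$, which proves (i). Also $\gamma\{V\le3\}\le e^3F$. It remains to show that $F\le2G(a,h)$ when $F\ge\exp(-8H^2)$.

Let $z$ have the log-concave distribution $F^{-1}e^{-V}d\gamma$. The derivative of $F$ at $\lambda$ toward the $i$th vertex of the simplex is $F\,\mathbb E[V-V_i]$, and it is nonnegative. With Jensen's inequality this gives

$$\mathbb EV_i\le\mathbb EV\le\log\mathbb Ee^V=\log(1/F)\le8H^2\qquad(i\in I).$$

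The affine functions

$$\Xi_{ik}:=\frac{\ell_k-\ell_i}{s_i+s_k}=\frac{s_iV_i-s_kV_k}{s_i+s_k}$$

therefore satisfy $\mathbb E|\Xi_{ik}|\le8H^2$. Apply (G2) with $t=66H^2$ to each of the at most $\exp(32H^2)$ pairs. With probability at least $\frac12$, we have $|\Xi_{ik}(z)|\le2112H^4$ for all pairs. Since $|\Xi_{ik}(a)|\le1$, this implies $|z-a|_{a,h}\le3000H^4$. Using $e^{-V}\le1$ and (G1), we obtain

$$F/2\le\gamma\{z:|z-a|_{a,h}\le3000H^4\}\le G(a,h).\qquad∎$$

### 3.2. The sandwich theorem

**Theorem 3.4.** *Let $\varphi$ be as in (3.1), and let $\rho:=10^{-5}H^{-4}$. There is a function $\tilde\varphi$, the maximum of at most $\exp(7H^2)$ affine functions with slopes in $\operatorname{conv}\{p_i\}$, such that*

(i) *$\tilde\varphi(z)\ge\varphi(z)$ whenever $\|z\|\le\rho$, and*

(ii) *$\gamma\{\tilde\varphi>\varphi+e^{-H}\}\le e^{-H}$.*

*Proof.* Put $h_k:=e^{H-k}$ for $k=0,\dots,3H$. Since $|t|_{a,h_0}\le e^{-H}\|t\|$ and $n\le e^H$, Markov's inequality gives $G(a,h_0)\ge\frac12$. For $\|a\|\le\rho$, let $k(a)$ be the first $k\in\{1,\dots,3H-1\}$ with

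$$G(a,h_k)\le e^{-2H}G(a,h_{k-1}),$$

and let $k(a):=3H$ if there is none. Give $a$ the weight $\pi(a):=G(a,h_{k(a)-1})$. Then

$$\pi(a)\ge\tfrac12e^{-2H(3H-1)}\ge\exp(-6H^2).\tag{3.2}$$

Fix $k$, and consider a set of points $a$ with $\|a\|\le\rho$ and $k(a)=k$, no two of which are $h_k$-close. By Lemma 3.2, the sets $\{z:|z-a|_{a,h_k}\le\frac14\}$ are disjoint. We measure them with the distribution $\mathcal N(0,\rho^2I)$. Note that $|t|_{a,h_k}\le e\,|t|_{a,h_{k-1}}$ and $3000H^4e\rho\le\frac14$. By (G1), the set belonging to $a$ thus has measure at least

$$e^{-1/2}\gamma\{t:|\rho t|_{a,h_k}\le\tfrac14\}\ge e^{-1/2}\pi(a).$$

So the weights of the points sum to at most 2. By (3.2) their number is bounded, and we may take a maximal set $\mathcal A_k$ of this kind. Every $a'$ with $\|a'\|\le\rho$ and $k(a')=k$ is $h_k$-close to a point of $\mathcal A_k$.

For $a\in\mathcal A_k$ with $k<3H$, let $\ell^a$ be the function of Lemma 3.3 for $(a,h_k)$. By the choice of $k(a)$ and by (3.2),

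$$\gamma\{\ell^a\ge\varphi\}\le2e^{3-2H}\pi(a).$$

For $a\in\mathcal A_{3H}$, choose $i$ with $\ell_i(a)=\varphi(a)$ and let $\ell^a:=\ell_i+3h_{3H}$. Then $\ell^a\le\varphi+e^{-H}$ everywhere. If $a'$ is $h_{3H}$-close to $a$, then $\varphi(a')-\ell_i(a')\le s_i(a',h_{3H})\le3h_{3H}$, so $\ell^a(a')\ge\varphi(a')$.

Let $\tilde\varphi$ be the maximum of all the $\ell^a$. Then (i) holds. The total weight of the chosen points is at most $6H$. Hence there are at most $6H\exp(6H^2)\le\exp(7H^2)$ functions, and the set in (ii) has measure at most $12He^{3-2H}\le e^{-H}$. ∎

## 4. A lower bound on the length of refutations

We now show that systems with nearly orthogonal rows have no short refutations. Section 4.1 fixes the setting, and section 4.2 contains the inductive argument.

### 4.1. The setting

The integer $L$ is assumed to exceed a sufficiently large absolute constant, and

$$n\le e^L,\qquad\delta:=L^{-1},\qquad R:=L^6,\qquad K:=L^{20},\qquad\mu:=L^{-21},\qquad H:=30L.$$

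Let $C\subset\mathbb R^n$ be a polytope with $\gamma(C)\ge e^{-L}$ and diameter at most $e^L$. Let $\nu$ be $\gamma$ conditioned on $C$, and let $\bar z$ be its mean. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of the covariance matrix of $\nu$ with eigenvalue below $\frac14$. These are the directions in which $C$ is thin.

Let $y$ be a random point of a unit cube, and consider

$$r(z,y):=\delta\mathbf 1+RA(z-\bar z)-\xi(y),\tag{4.1}$$

where $A$ has rows $a_1,\dots,a_M$ and $\xi$ is affine. We use the following conditions.

(B1) $\|d\|^2-\mu\|d\|_1^2\le\|dA\|^2\le L\|d\|^2+\mu\|d\|_1^2$ for all $d\in\mathbb R^M$.

(B2) $\|\xi\|_\infty\le L$ on the cube, and $\mathbb P\{d\xi>t\|d\|\}\le\exp(-t^2/(2L))$ for all $d\in\mathbb R^M$ and $t>0$.

(B3) $\|a_j\Pi\|\le L^{-4}$ for all $j$.

**Lemma 4.1.** *The following statements hold.*

(i) *$\|\bar z\|^2\le2L$ and $\operatorname{rank}\Pi\le4L$.*

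(ii) *$\nu(\bar z+E)\le e^{2L}\gamma(E)^{1/2}$ for every Borel set $E$.*

(iii) *If $A$ satisfies (B1), then fewer than $L^{11}$ of its rows violate (B3).*

*Proof.* The relative entropy of $\nu$ with respect to $\gamma$ is $\log(1/\gamma(C))\le L$. A normal distribution has the largest entropy for its covariance matrix. If the eigenvalues of this matrix are $\lambda_i$, it follows that

$$\|\bar z\|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2L.$$

All terms are nonnegative, and a term with $\lambda_i<\frac14$ exceeds $\frac12$. This proves (i).

The Cauchy–Schwarz inequality gives $\gamma(\bar z+E)\le e^{\|\bar z\|^2/2}\gamma(E)^{1/2}$. Since $\nu\le e^L\gamma$, statement (ii) follows.

Suppose that a submatrix $A'$ consists of $L^{11}$ rows violating (B3). By (B1), its squared operator norm is at most $L+1$. Then $L^3<\|A'\Pi\|_F^2\le4L(L+1)$, which is false for large $L$. ∎

For the rest of section 4 we assume (B1)–(B3), and we translate $C$ and $\nu$ so that $\bar z=0$. Then $\nu$ is log-concave with mean zero, and

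$$\nu(E)\le e^{2L}\gamma(E)^{1/2},\qquad\|r(z,y)-\theta\mathbf 1\|_\infty\le e^{2L}\tag{4.2}$$

for all Borel sets $E$, all $z\in C$, all $y$ in the cube, and all $\theta\in[0,1]$.

We call an event *negligible* if its probability is at most $\exp(-\epsilon_0L^3)$ for some absolute constant $\epsilon_0>0$. A union of $\exp(O(L^2))$ events with such a common bound is again negligible. By (4.2), a set that is negligible for $\gamma$ is negligible for $\nu$.

### 4.2. Lists of sparse multipliers

**Definition 4.2.** A *state* is a triple $(Z,Y,\theta)$, where $Z\subset C$ is a Borel set, $Y$ is a subset of the cube, and $\theta\ge0$. A finite set $U\subset\mathbb R^M_+$ is a *list* for $g$ in this state if for every $y\in Y$ there is a $u\in U$ with

$$g(z,y)\ge u\,(r(z,y)-\theta\mathbf 1)\qquad\text{for all }z\in Z.\tag{4.3}$$

We then say that $u$ *serves* $y$. A list is *short* if it has at most $\exp(8H^2)$ vectors, each with at most $K$ nonzero entries. It is *long* if it has at most $\exp(16H^2)$ vectors, each with at most $2K$ nonzero entries.

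A list remains a list when $Z$ and $Y$ shrink and $\theta$ grows. The next lemma says that a fixed combination of constraints can almost always be satisfied with room to spare.

**Lemma 4.3.** *Fix $u\in\mathbb R^M_+$ and a Borel set $Z\subset C$ with $\nu(Z)\ge\frac34$. For all $y$ outside a negligible event,*

$$\sup_{z\in Z}u\,r(z,y)\ge\tfrac12\delta\|u\|_1.$$

*Proof.* We may assume that $\|u\|_1=1$. By (B2), $u\xi\le L^2\|u\|$ outside a negligible event. By (B1) and (B3), the standard deviation of $uAz$ under $\nu$ is at least

$$\tfrac12\|uA(I-\Pi)\|\ge\tfrac12\big(\|u\|-\sqrt\mu-L^{-4}\big)^+\ge\tfrac12\big(\|u\|-2L^{-4}\big)^+.$$

By (G3), there is a $z\in Z$ at which $uAz$ is at least a tenth of this number. At that point,

$$u\,r\ge\delta+\tfrac R{20}\big(\|u\|-2L^{-4}\big)^+-L^2\|u\|\ge\delta-2L^{-2}\ge\tfrac12\delta.\qquad∎$$

**Proposition 4.4.** *Suppose that $g(z,y)=\beta z-\beta_0(y)$ has a long list in a state $(Z,Y,\theta)$ with $\nu(Z)\ge\frac34$ and $\theta\le\delta/8$. Then there are $Z'\subset Z$ and $Y'\subset Y$ with*

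$$\nu(Z\setminus Z')\le e^{-2L},\qquad\mathbb P(Y\setminus Y')\le e^{-3L},$$

*such that $g$ has a short list in the state $(Z',Y',\theta+e^{-2L})$. If $\beta=0$, then moreover $g\ge0$ on $Y'$.*

*Proof.* Let $U$ be the long list. We proceed in four steps.

*Step 1: bounding the norms.* Remove from $Y$ the exceptional events of Lemma 4.3 for all $u\in U$. If $u$ serves a remaining $y$, then

$$\sup_{z\in Z}g(z,y)\ge\tfrac14\delta\|u\|_1.\tag{4.4}$$

If $\beta=0$, this shows that $g\ge0$, and $\{0\}$ is a short list. Otherwise, scale $g$ and $U$ so that $\|\beta\|=1$.

Put $t_0:=\inf_{z\in Z}\beta z$ and $Z_1:=\{z\in Z:\beta z\ge t_0+e^{-10L}\}$. The set $Z\setminus Z_1$ lies in a slab of width $e^{-10L}$, so $\nu(Z\setminus Z_1)\le e^{-3L}$ by (4.2). On $Z_1$, the vector $0$ serves every $y$ with $\beta_0(y)\le t_0+e^{-10L}$. We put $0$ in the new list and consider only the other $y$.

For these $y$ we have $\inf_Zg(\cdot,y)<-e^{-10L}$. Hence $\sup_Zg(\cdot,y)\le e^L$, by the bound on the diameter of $C$. By (4.2)–(4.4), a vector serving such a $y$ satisfies

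$$e^{-12L}\le\|u\|_1\le e^{2L}.$$

Discard all other vectors from $U$.

*Step 2: normalizing.* Round each $\|u\|_1$ down to a multiple $\tau$ of $e^{-17L}$. There are at most $e^{19L}$ values of $\tau$, and each is at least $\frac12e^{-12L}$. Let $U_\tau$ consist of the probability vectors $u/\|u\|_1$ whose rounded norm was $\tau$. By (4.2), rounding changes the right-hand side of (4.3) by at most $e^{-15L}$. So for every $y$ under consideration there are $\tau$ and $u\in U_\tau$ with

$$g(z,y)/\tau\ge u\,r(z,y)-\theta_1\quad(z\in Z_1),\qquad\theta_1:=\theta+2e^{-3L}.\tag{4.5}$$

*Step 3: reducing the number of vectors.* Fix $\tau$ with $U_\tau\neq\emptyset$, and define

$$c_u:=\inf_{z\in Z_1}\{\beta z/\tau-R\,uAz\},\qquad\varphi(z):=\max_{u\in U_\tau}\{c_u+R\,uAz\}.$$

Then $\varphi(z)\le\beta z/\tau$ on $Z_1$, and (4.5) is equivalent to

$$\beta_0(y)/\tau\le c_u+u\,\xi(y)-\delta+\theta_1.\tag{4.6}$$

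The slopes of $\varphi$ have norm at most $e^L$, so Theorem 3.4 applies to $e^{-L}\varphi$. It gives at most $\exp(7H^2)$ pairs $(b_i,\tilde c_i)$, with $b_i\in\operatorname{conv}U_\tau$, such that $\tilde\varphi(z):=\max_i\{\tilde c_i+R\,b_iAz\}$ has two properties. First, $\tilde\varphi\ge\varphi$ on the ball of radius $\rho$. Second, $\tilde\varphi\le\varphi+e^{L-H}$ outside a set of Gaussian measure at most $e^{-H}$.

Remove these sets from $Z_1$, for all $\tau$, and call the result $Z_2$. Their union has Gaussian measure at most $e^{-11L}$, and hence $\nu$-measure at most $e^{-3L}$.

Fix $u\in U_\tau$. By the first property and the minimax theorem, some convex combination $(\bar b,\bar c)$ of the pairs satisfies $\bar c+R\,\bar bAz\ge c_u+R\,uAz$ on the whole ball. With $d:=u-\bar b$, this means that

$$\bar c-c_u\ge\rho R\,\|dA\|.$$

Both $u$ and $\bar b$ are probability vectors, and $d$ is positive only on the support of $u$. Therefore $\|d\|_1=2\|d^+\|_1\le2\sqrt{2K}\,\|d\|$. By (B1),

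$$\|dA\|^2\ge(1-8K\mu)\|d\|^2\ge\tfrac14\|d\|^2.$$

(This is the coherence argument of sparse recovery; compare [10].) By (B2),

$$\mathbb P\{d\xi>\bar c-c_u\}\le\exp\big(-\rho^2R^2/(8L)\big).$$

The exponent is a fixed negative multiple of $L^3$, so this event is negligible. Remove it from $Y$, for all $\tau$ and $u\in U_\tau$. For the remaining $y$,

$$c_u+u\xi\le\bar c+\bar b\xi\le\max_i\{\tilde c_i+b_i\xi\}.$$

Given such a $y$, take $\tau$ and $u$ from (4.5), and let $i$ attain this maximum. For $z\in Z_2$ we have $\beta z/\tau\ge\varphi(z)\ge\tilde c_i+R\,b_iAz-e^{L-H}$. Subtracting (4.6) yields

$$g(z,y)/\tau\ge b_i\,(r(z,y)-\theta_2\mathbf 1)\quad(z\in Z_2),\qquad\theta_2:=\theta_1+e^{L-H}.\tag{4.7}$$

Over all $\tau$ there are at most $\exp(19L+7H^2)$ vectors $b_i$, but they need not be sparse.

*Step 4: restoring sparsity.* We split each $b=b_i$ at its critical index, as in [22]. Starting from $d=b$, set the largest entry of $d$ to zero repeatedly, until either $\|d\|_\infty\le L^{-18}\|d\|_1$ or $K$ entries have been removed. Then $b':=b-d$ is nonnegative and has at most $K$ nonzero entries.

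In the first case, $\|d\|^2\le L^{-18}\|d\|_1^2$, and (B1) gives $R^2\|dA\|^2\le2L^{-5}\|d\|_1^2$. Therefore

$$\gamma\{R\,dAz<-\tfrac14\delta\|d\|_1\}\le e^{-L^3/64},\qquad\mathbb P\{d\xi>\tfrac14\delta\|d\|_1\}\le e^{-L^{15}/32}.$$

Remove these negligible sets from $Z_2$ and $Y$, for all such $b$, and call the results $Z'$ and $Y'$. Since $\theta_2\le\delta/2$, we have $d(r-\theta_2\mathbf 1)\ge0$ on $Z'\times Y'$.

In the second case, $\|d\|_1\le(1-L^{-18})^K\le e^{-L^2}$. Then (4.2) gives $d(r-\theta_2\mathbf 1)\ge-e^{-3L}\|b'\|_1$.

In both cases, (4.7) remains true on $Z'\times Y'$ with $b'$ in place of $b$ and $\theta_2+e^{-3L}\le\theta+e^{-2L}$ in place of $\theta_2$. So the vectors $\tau b'$, together with $0$, form a short list. From $Z$ we removed two sets of measure at most $e^{-3L}$ and a negligible set. From $Y$ we removed only a negligible event. ∎

**Theorem 4.5.** *Let $r$ be given by (4.1), assume (B1)–(B3), and let $\mathbb P(Y_0)\ge e^{-L}$. Then $r\ge0$ has no refutation on $C\times Y_0$ of length at most $e^L$.*

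*Proof.* Suppose that $g_1,\dots,g_t$ is a refutation with $t\le e^L$. Starting from $(C,Y_0,0)$, we construct states $(Z_i,Y_i,\theta_i)$ in which $g_1,\dots,g_i$ all have short lists, and such that

$$\nu(Z_i)\ge1-ie^{-2L},\qquad\mathbb P(Y_i)\ge e^{-L}-ie^{-3L},\qquad\theta_i=ie^{-2L}.$$

In state $i-1$, the function $g_i$ has a long list. For (D1), take the $j$th unit vector. For (D2), take all vectors $\lambda u+\lambda'u'$, with $u$ and $u'$ from the short lists of $g_k$ and $g_{k'}$. For (D3), take the union of all earlier short lists. Proposition 4.4 now gives state $i$.

Since $g_t=-1$ has $\beta=0$, the proposition gives $g_t\ge0$ on $Y_t$. But $\mathbb P(Y_t)>0$, which is a contradiction. ∎

## 5. Lower bounds for recourse models

We combine Lemma 2.6 and Theorem 4.5 to obtain the main result. It is deterministic and makes no assumption on the right-hand sides. We then apply it to two random models.

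### 5.1. Nearly orthogonal technology matrices

**Definition 5.1.** Matrices $T_1,\dots,T_N\in\mathbb R^{m\times n}$ are *nearly orthogonal* if their $mN$ rows $t_1,\dots,t_{mN}$ satisfy

$$\big|\,\|t_i\|^2-n\,\big|\le n^{0.52}\qquad\text{and}\qquad|t_it_j^\top|\le n^{0.52}\quad(i\ne j).$$

Suppose that $m$ is fixed, that $N\le\exp(n^{1/50})$, and that all entries are independent uniform signs. By Hoeffding's inequality, the condition then fails with probability at most $(mN)^2\exp(-n^{0.04}/2)$, which tends to zero.

**Theorem 5.2.** *For every $(W,q)$ satisfying (A1) and (A2), there is an $n_0$ with the following property. Let $n\ge n_0$ and $n^2\le N\le\exp(n^{1/50})$. Let $T_1,\dots,T_N$ be nearly orthogonal, let $c$ and $\omega_1,\dots,\omega_N$ be arbitrary, and suppose that $x^*+[-1,1]^n\subset X$. Then every certificate for a number*

$$\eta\ \ge\ cx^*+\frac1N\sum_{k=1}^Nv_{LP}(\omega_k-T_kx^*)+n^{-1/50}$$

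*has size greater than $\exp(n^{1/50})$.*

*Proof.* Suppose that there is a certificate of size $S\le\exp(n^{1/50})$. Put $L:=\lceil n^{1/45}\rceil$, and take $\delta,R,\mu$ from section 4.1. Constants in $O(\cdot)$ depend only on $(W,q)$.

*The matrix $A$.* By (A1), countably many translates of the range of $W_C$ cover $\mathbb R^m$. Hence $W_C$ has a nonsingular $m\times m$ submatrix $B$. Let $q_B$ be the corresponding costs, and let $\kappa$ be the operator norm of $B$. Define

$$x(z):=x^*+\frac{\kappa R}{\sqrt n}\,z,\qquad A_k:=-\frac\kappa{\sqrt n}B^{-1}T_k,$$

and stack the $A_k$ into a matrix $A$. For $d=(d_1,\dots,d_N)$, put $d':=(\kappa d_kB^{-1})_k$. Then $\|d\|\le\|d'\|=O(\|d\|)$ and $\|d'\|_1=O(\|d\|_1)$. By near orthogonality,

$$\big|\,\|dA\|^2-\|d'\|^2\big|\le n^{-0.48}\|d'\|_1^2.$$

Since $n^{-0.48}=o(\mu)$, condition (B1) holds. As $L/N=o(\mu)$, it follows that

$$\|dA\|/N=O(\sqrt\mu\,\|d\|_\infty).\tag{5.1}$$

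*The polytope $C$.* Let $\bar a:=\frac1N\sum_kq_BA_k$. By (5.1), $R\|\bar a\|=o(\delta)$. The set

$$C_0:=\{z:\ \|z\|_\infty\le L,\ |R\,\bar az|\le\delta,\ cz\le0\}$$

therefore has $\gamma(C_0)\ge\frac13$. Also $x(C_0)\subset X$, because $\kappa RL\le\sqrt n$. There are at most $S$ cells, so for one of them, say $X_1$, the convex set $\{z\in C_0:x(z)\in X_1\}$ has Gaussian measure at least $1/(3S)$. This set contains a polytope $C$ with $\gamma(C)\ge e^{-L}$. The diameter of $C$ is at most $2L\sqrt n\le e^L$.

Define $\bar z$ and $\Pi$ as in section 4.1, and put $\bar x:=x(\bar z)$. Call a row of $A$ *bad* if it violates (B3), and *good* otherwise. By Lemma 4.1, fewer than $L^{11}$ rows are bad.

*The recourse actions.* Let $\delta_k\in\mathbb R^m$ have entry $\delta$ in the good rows of $A_k$ and entry $n$ in its bad rows. Let $(\bar y_k,\bar w_k)$ be optimal for $v_{LP}(\omega_k-T_k\bar x-B\delta_k)$. Round all entries of $\bar y$ independently to neighboring integers, so that $\mathbb Ey=\bar y$. Then $y$ is a random point of a nonnegative unit cube. Put

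$$\xi_k(y):=B^{-1}W_I(y_k-\bar y_k),\qquad r^k(z,y):=\delta_k+RA_k(z-\bar z)-\xi_k(y).$$

Hoeffding's inequality gives (B2). Obtain $w_k(z,y)$ from $\bar w_k$ by adding $r^k(z,y)$ to the components that belong to $B$. Since $RBA_k(z-\bar z)=-T_k(x(z)-\bar x)$, we have

$$W_Iy_k+W_Cw_k(z,y)=\omega_k-T_kx(z).$$

In a bad row, $r^k\ge n-2L^8\sqrt n-L\ge0$ for all $z\in C$ and all $y$ in the cube. The good rows form a system $r$ of the form (4.1) that satisfies (B1)–(B3). For $z\in C$ and $y$ in the convex hull of the cube, $r\ge0$ implies $w\ge0$.

*The costs.* The objective value of $\Phi(z,y):=(x(z),y,w(z,y))$ is

$$cx(z)+R\,\bar a(z-\bar z)+\frac1N\sum_k\big[v_{LP}(\omega_k-T_k\bar x-B\delta_k)+q_B\delta_k\big]+\frac1N\sum_k(q_I-q_BB^{-1}W_I)(y_k-\bar y_k).$$

For $z\in C$, the first two terms add up to at most $cx^*+2\delta$. To bound the third term, apply (5.1) to the vector of signs of $A\bar z$. This gives

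$$\frac1N\sum_k\|T_k(\bar x-x^*)\|=O(R\|A\bar z\|_1/N)=O(R\sqrt{\mu L})=O(\delta).$$

Also $\frac1N\sum_k\|\delta_k\|_1\le m\delta+nL^{11}/N=O(\delta)$. Since $v_{LP}$ is Lipschitz, the third term is at most $\frac1N\sum_kv_{LP}(\omega_k-T_kx^*)+O(\delta)$. The last term has mean zero and variance $O(1/N)$, so it is at most $\delta$ on an event $Y$ with $\mathbb P(Y)\ge\frac12$.

Because $\delta=o(n^{-1/50})$, the objective value is at most $\eta$ on $C\times\operatorname{conv}Y$. Thus (2.1) holds. Lemma 2.6 gives a set $Y_0$ with $\mathbb P(Y_0)\ge1/(2S)\ge e^{-L}$ and a refutation of length at most $(mN+S+2)^2\le e^L$. This contradicts Theorem 4.5. ∎

### 5.2. Random technology matrices

We next show that the bounds which cannot be certified include true ones, and that the shifted LP-relaxation supplies them.

**Theorem 5.3.** *Fix $(W,q)$ and the density of $\omega$, subject to (A1)–(A3), and fix $\varepsilon>0$. For each $n$, let $T$ have independent uniform $\pm1$ entries. Let $c$ and $X\subset[-n,n]^n$ be such that the LP-relaxation of (1.1) has an optimal solution $x^*$ with $x^*+[-1,1]^n\subset X$. Draw $N$ independent scenarios, where $n^8\le N\le\exp(n^{1/50})$. Then, with probability tending to one as $n\to\infty$,*

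(i) *$|\eta_N-\hat\eta|\le\|Q-\hat Q\|_\infty+\varepsilon$, and*

(ii) *every certificate for a number $\eta\ge\eta_{LP}+\varepsilon$ has size greater than $\exp(n^{1/50})$.*

*Proof.* Let $\psi$ be $v$ or $v_{LP}$, let $x\in[-n,n]^n$, and let $\|t\|\le1$. Then $\psi(\omega-Tx+t)-v_{LP}(\omega)$ is bounded by $O(n^2)$. Apply Hoeffding's inequality to this difference, and the law of large numbers to $v_{LP}(\omega)$. With probability tending to one, the sample mean of $\psi(\omega-Tx+t)$ is within $o(1)$ of its expectation, simultaneously for any $\exp(O(n\log n))$ prescribed triples $(\psi,x,t)$.

The triple $(v_{LP},x^*,0)$ and Theorem 5.2 give (ii). If $\hat x$ is optimal for the approximating model, then the triple $(v,\hat x,0)$ gives $\eta_N\le\hat\eta+\|Q-\hat Q\|_\infty+o(1)$.

For the reverse inequality, take $B$ as in the previous proof. There is a multiple $t$ of $B\mathbf 1$, with $\|t\|=O(1/n)$, such that $B^{-1}(t-t')\ge0$ whenever $\|t'\|_\infty\le1/n$. Adding $B^{-1}(t-t')$ to the continuous variables shows that $v(s+t)\le v(s+t')+O(1/n)$.

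Given $x\in X$, let $x'$ be a nearest point of the grid of mesh $n^{-2}$ in $[-n,n]^n$. Then $\|T_k(x'-x)\|_\infty\le1/n$. We use the triples $(v,x',t)$ and the Lipschitz continuity of $\hat Q$. Uniformly in $x$, this gives

$$\frac1N\sum_kv(\omega_k-T_kx)\ge\frac1N\sum_kv(\omega_k-T_kx'+t)-o(1)\ge\mathbb E\,\hat Q(Tx)-\|Q-\hat Q\|_\infty-o(1).$$

Adding $cx$ and minimizing over $X$ completes the proof of (i). ∎

*Example* 5.4. Let $c=0$ and $X=[-1,1]^n$. The objectives of the LP-relaxation and of the approximating model are convex and even, so $x^*=0$ is optimal for both. Let $\omega=\sigma\omega^0$, where the density of $\omega^0$ has finite $\mathrm{TV}$. As $\sigma\to\infty$, the error (1.3) is $O(1/\sigma)$. On the other hand, $\hat v-v_{LP}$ is bounded, and it equals $\Gamma_l$ on a translate of $\Lambda^l$ by [21, Proposition 3.7]. Hence

$$\hat\eta-\eta_{LP}\to\sum_l\Gamma_l\,\mathbb P\{\omega^0\in\Lambda^l\}.$$

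Whenever this limit is positive, Theorem 5.3 gives a separation for every large fixed $\sigma$. For the recourse structure of [21, Example 3.3] and a standard normal $\omega^0$, the limit is $3/16$.

*Example* 5.5. The gap can be the whole objective value. Let

$$v(s)=\min\{w_1+w_2:\ y_1-y_2+w_1-w_2=s,\ y\in\mathbb Z_+^2,\ w\in\mathbb R_+^2\},$$

which is the distance from $s$ to $\mathbb Z$. Let $\omega$ be uniform on $[0,1]$, and take $c$ and $X$ as in Example 5.4. Then $v_{LP}\equiv0$ and $Q\equiv\hat Q\equiv\frac14$. In the setting of Theorem 5.3, $\eta_N\to\frac14$ in probability. Yet by Theorem 5.2, with high probability no certificate of size $\exp(n^{1/50})$ proves even the bound $n^{-1/50}$.

### 5.3. Random right-hand side only

The model of [21] has a deterministic technology matrix. In that setting, the optimal second-stage basis can play the part of the random signs.

Consider a firm that stocks $x_i$ units of product $i=1,\dots,n$ and books transport capacity $x_0$. After demand is observed, a base load and all shortages must be shipped. Whatever exceeds the booked capacity is carried by whole vehicles of unit size and unit cost. With $\sigma:=n^2$, the model is

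$$\begin{gathered}v(s)=\min\Big\{y:\ y-\sum_{i=1}^nw_i\ge s_0,\ \ w_i\ge s_i\ (i=1,\dots,n),\ \ y\in\mathbb Z_+,\ w\in\mathbb R_+^n\Big\},\\ T=I,\qquad X=[0,2\sigma]^{n+1},\qquad c=(1,\tfrac12,\dots,\tfrac12).\end{gathered}\tag{5.2}$$

The components of $\omega$ are independent. The base load $\omega_0$ is uniform on $[2\sigma,4\sigma]$, and the demands $\omega_1,\dots,\omega_n$ are uniform on $[0,2\sigma]$. We write $\omega_{ki}$ for component $i$ of scenario $k$. With slack variables, (5.2) has the form (1.2). Its recourse matrix is totally unimodular, since its nonzero entries are $\pm1$ and each column has at most one of each sign.

**Theorem 5.6.** *For model (5.2), $\hat Q=Q$ on $X$, and*

$$\hat\eta=\eta^*=\eta_{LP}+\tfrac12,\qquad\eta_{LP}=3\sigma+\tfrac34n\sigma.$$

*Draw $N$ independent scenarios, where $n^8\le N\le\exp(n^{1/50})$. With probability tending to one as $n\to\infty$, we have $|\eta_N-\eta^*|\le n^{-1/3}$, and every certificate for a number $\eta\ge\eta_{LP}+2n^{-1/50}$ has size greater than $\exp(n^{1/50})$.*

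*Proof.* Put $h(s):=s_0+\sum_{i\ge1}s_i^+$. Then $v=\lceil h\rceil^+$ and $v_{LP}=h^+$.

The dual vertices are $0$ and the vectors $(1,\mathbf 1_J)$ with $J\subset\{1,\dots,n\}$. For the vertex $0$, the Gomory relaxation vanishes. For $(1,\mathbf 1_J)$ it equals $\lceil s_0+\sum_{i\in J}s_i\rceil$, so its mean excess is $\frac12$. Hence $\hat v=(h+\frac12)^+$.

For $x\in X$, the random variable $h(\omega-x)$ is nonnegative, and its fractional part is uniform because that of $\omega_0$ is. Therefore

$$Q(x)=\hat Q(x)=\mathbb E\,h(\omega-x)+\frac12=3\sigma-x_0+\sum_{i\ge1}\frac{(2\sigma-x_i)^2}{4\sigma}+\frac12.$$

All three objectives are minimized at $x_1=\dots=x_n=\sigma$, which gives the stated optimal values.

On $X$, the recourse costs are $O(n^3)$. By Hoeffding's inequality, with probability tending to one their sample means are within $O(\sqrt{\log n/n})$ of $Q$ at all points of the grid of mesh $n^{-2}$. The sample mean is nonincreasing in $x$, and $Q$ is 1-Lipschitz in each coordinate. So the estimate extends to all of $X$, and $|\eta_N-\eta^*|\le n^{-1/3}$.

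For the size bound we restrict the continuous variables. For $x'\in[-1,1]^n$, put

$$x_i:=\sigma+2x_i'\quad(i\ge1),\qquad x_0:=\sigma-\sum_ix_i'.$$

Then $x\in X$ and $cx=\sigma+\frac12n\sigma$. Let $\chi_{ki}$ be the indicator of the event $|\omega_{ki}-\sigma|<2$, and put

$$w_{ki}:=\begin{cases}\omega_{ki}-x_i+2\chi_{ki}&\text{if }\omega_{ki}\ge\sigma,\\ 2\chi_{ki}&\text{otherwise.}\end{cases}$$

These affine functions of $x'$ satisfy $w_{ki}\ge(\omega_{ki}-x_i)^+$ on $[-1,1]^n$. The remaining constraint of scenario $k$ becomes $y_k\ge\omega_k'-T_k'x'$, where

$$\omega_k':=\omega_{k0}-\sigma+\sum_{i\ge1}\big[(\omega_{ki}-\sigma)^++2\chi_{ki}\big],\qquad T_k':=\big(\operatorname{sign}(\omega_{ki}-\sigma)\big)_{i=1}^n.$$

This is an instance of (1.4) with zero first-stage costs and the fixed recourse structure $\min\{y:y-w=s,\ y\in\mathbb Z_+,\ w\ge0\}$. By Remark 2.4, a certificate for $\eta$ yields a certificate for $\eta-\sigma-\frac12n\sigma$ in this instance, of no greater size.

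The entries of the $T_k'$ are independent uniform signs, so these matrices are nearly orthogonal with probability tending to one. Moreover, $\omega_k'\ge0$ and $\mathbb E\,\omega_k'=2\sigma+\frac14n\sigma+4/n$. By Chebyshev's inequality, with probability tending to one,

$$\sigma+\tfrac12n\sigma+\frac1N\sum_k\omega_k'\le\eta_{LP}+n^{-1/50}.$$

Theorem 5.2 with $x^*=0$ completes the proof. ∎

## 6. Discussion

We have compared two ways of bounding a mixed-integer recourse model from below. In the models of Theorems 5.3 and 5.6, the shifted LP-relaxation gives the optimal value up to the error (1.3), or exactly. A polynomial number of scenarios gives an SAA value of the same accuracy, up to $o(1)$. Nevertheless, no certificate of size $\exp(n^{1/50})$ gets more than $o(1)$ beyond the LP bound. Since the result concerns the existence of certificates, it holds for all rules for selecting cuts, branches, and nodes.

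The two approaches use different information. The proof of (1.3) integrates a periodic function against a density, and the resulting cancellation holds for all first-stage decisions at once. In a sample, this cancellation is a property of many scenarios together. Proposition 4.4 shows that short sequences of cuts cannot combine the scenarios well enough to detect it.

The results have several limitations. They concern proofs of lower bounds, and good feasible solutions may well be easy to find. They are asymptotic: $n_0$ is very large, and we have not optimized the exponent $1/50$. They also need many continuous first-stage variables that act on the scenarios in nearly orthogonal directions, so they do not conflict with the positive results of [9] for binary packing models.

Definition 2.2 does not cover integer first-stage variables, branching on continuous recourse variables, or nonlinear and semidefinite cuts. Nor does it cover trees that branch on $x$ after branching on $y$. The reason for this last restriction is that the distribution of $y$ in the proof of Theorem 5.2 is chosen after the cell. Whether the separation holds for these stronger certificates is an open question.
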